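# Combinatorial Diffusion Auctions: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Li, Cao and Zhao (2024) give a framework that builds combinatorial diffusion auctions from single-item ones. Their main theorem asserts that, under three conditions on the components, the result is incentive compatible (IC), individually rational (IR) and weakly budget balanced (WBB). We show that this statement is false, so it has no proof at full strength. We then give a short proof of a corrected theorem, which adds two conditions on the division of bundles and either changes the local markets or stops after one round. None of these three changes can simply be omitted. We also show that their dealer retail mechanism is not IC, and we repair it.

## 1 Introduction

In a combinatorial auction, bidders value bundles of items. In a diffusion auction, they also decide which of their neighbors hear about the sale. A mechanism for both settings must withstand a bidder who changes her bids and hides her neighbors at the same time.

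Li, Li, Cao and Zhao [9] approach this problem by resale. Their diffusion combinatorial auction framework (DCAF) appoints some bidders as distributors, and each distributor offers one bundle in a local single-item diffusion auction. Their main result is the following, with terms defined in Section 4.

> **Claim ([9, Theorem 1]).** DCAF is IC, IR and WBB whenever its single-item mechanism is IC, IR and revenue consistent, its choice of distributors is candidate distributor consistent, and its bundle division is resale diffusion monotone.

We cannot give a simpler proof of the Claim as stated, because it is false. Its hypotheses do not control how bundles depend on bids. In addition, a bidder waiting for a later round can eliminate a rival by withholding an invitation. Our results are as follows.

- We refute the Claim with one item and at most four bidders (Theorem 1).
- We prove a corrected version (Theorem 2). The bundle division must also ignore the local buyers and all other unselected bidders, and it must make truthful bidding optimal and safe for distributors. Local markets must be defined by reachability, unless only one round is run. The proof uses two short lemmas and two cases, in place of the eleven cases in [9], and it drops one clause of candidate distributor consistency.
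- We refute and repair the dealer retail mechanism (DRM) of [9] (Section 5). The repair accepts any IC, IR and revenue consistent single-item mechanism, provided that its revenue is monotone in the seller's neighbor set or that distributors earn no commission.

## 2 Related Work

### 2.1 Combinatorial Auction

Dobzinski, Nisan and Schapira [1] compute prices from bidders who receive nothing, and then let other bidders choose bundles in turn at those prices. Our bundle division in Section 5 uses this standard idea, with resale as one more option.

### 2.2 Diffusion Auction

Diffusion auctions and the information diffusion mechanism (IDM) are due to Li et al. [8]. Li, Hao and Zhao [7] characterize single-item IC through separate conditions on bids and invitations, and we make the same split for distributors. Graph exploration comes from Fang et al. [3]. It already yields IC, IR and WBB combinatorial diffusion auctions [2], and our Lemma 2 rests on the same principle. Forms of revenue monotonicity appear in [4, 6]. Counterexamples to earlier multi-unit mechanisms appear in [5, 10], with a repair in [5].

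The closest work is [9], to which the framework, its three conditions and DRM are due. We know of no other proof or correction of the Claim. The only external result we use is that IDM is IC and IR [8], and we use it only in Section 5.

## 3 The Model

A seller $s$ has a finite item set $M$ and a set $r_s$ of neighbors among the finitely many bidders $N$. Bidder $i$ has a neighbor set $r_i$ and a monotone valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. She reports a valuation $v_i'$, her *bid*, and a set $r_i'\subseteq r_i$, her *invitations*.

The reported network has arcs from $s$ to $r_s$ and from each $i$ to $r_i'$. A bidder is *qualified* if she is reachable from $s$. Bidder $i$ is *critical* for a qualified bidder $j$ if every path from $s$ to $j$ contains $i$.

A diffusion mechanism assigns disjoint bundles $\pi_i$ and payments $p_i$. Unqualified bidders receive nothing, pay nothing and have no influence. With the other reports fixed, let $u_i(v_i',r_i')=v_i(\pi_i)-p_i$.

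**Definition 1.** A mechanism is IR, IC or WBB if the corresponding inequality holds for all types and reports:

- IR: $u_i(v_i,r_i')\ge0$.
- IC: $u_i(v_i,r_i)\ge u_i(v_i',r_i')$.
- WBB: the revenue $\sum_i p_i$ is at least $0$.

Mechanisms and their components are defined on all instances and ignore unqualified bidders. Any random choices are fixed in advance. In examples, an edge $i$–$j$ means that $i$ and $j$ are neighbors of each other.

## 4 Diffusion Combinatorial Auction Framework

We recall the three processes of [9] and mark where we depart from them.

### 4.1 Candidate Distributor Determination Process

This process (CDP) reads only the invitations. It returns disjoint sets of qualified bidders: the *distributors* $T_c$ and the *non-trading bidders* $T_n$. We call the members of $T_c\cup T_n$ *marked*. As in [9], the seller may also act as a distributor, in which case her own transfers are dropped.

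The reports of $T_n$ determine a price and a resale target for each bundle $b$, with
$$0\le Pr(b)\le Rev(b).$$
The definition in [9] makes the second inequality strict. We allow equality, as its worked example does.

### 4.2 Bundle Division Process

This process (BDP) reads the reports, the marked sets, $Pr$ and $Rev$. It gives each distributor $i$ a *resale bundle* $b_i^*$ and a *reserve bundle* $b_i^\circ$. The sets $b_i^*\cup b_i^\circ$ are pairwise disjoint.

### 4.3 Diffusion Resale Process

Each distributor $i$ has a *pool* $U_i$ of bidders. Her *local network* is the reported network induced on $U_i\cup\{i\}$, with $i$ as the seller. Her *market* $A_i$ consists of the bidders qualified in that network. We consider two rules for the pools.

- **Critical rule.** $U_i$ consists of the bidders other than $i$ who cannot be reached from $s$ without $i$. Then $A_i$ consists of the other bidders for whom $i$ is critical. This is the rule of [9]. It presupposes that the markets are disjoint and contain no marked bidder, so that nobody is assigned two outcomes.
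- **Reachability rule.** Take the distributors in index order. $U_i$ consists of the unmarked bidders who lie in no earlier market. This is our amendment.

> **Diffusion Resale Process (DRP).** For each distributor $i$:
>
> 1. Run the single-item mechanism $\tilde{\mathcal M}$ on her local network, with $b_i^*$ as the item. Let $\tilde R$ be its revenue.
> 2. If $b_i^*\neq\emptyset$ and $\tilde R\ge Rev(b_i^*)$, the resale *succeeds*. The local outcome is implemented, and $i$ receives only the commission $Rev(b_i^*)-Pr(b_i^*)$.
> 3. Otherwise the members of $A_i$ receive and pay nothing, and $i$ buys $b_i^\circ$ at $Pr(b_i^\circ)$.

The clause $b_i^*\ne\emptyset$ is automatic under the strict inequality of [9]. There $Rev(\emptyset)>0$, and an IR mechanism cannot raise positive revenue from a worthless item.

### 4.4 Diffusion Combinatorial Auction Framework

> **DCAF.**
>
> 1. Run the CDP, the BDP and the DRP.
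> 2. Remove the marked bidders, the markets and the allocated items. Remaining bidders invited by a removed bidder become neighbors of $s$.
> 3. Stop if no item remains or no bidder was removed. Otherwise repeat on the remaining instance.
>
> Bidders not served by the DRP receive and pay nothing.

The reconnection in step 2 is not spelled out in [9], although its worked example needs such a step to have a second round. Among our counterexamples, only Case 3 of Theorem 1 uses it.

Every round is the first round of some instance, so we state conditions for one round. The next three definitions are those of [9]. In each, only one bidder's report varies.

**Definition 2 (Candidate Distributor Consistency).**

- (C1) A distributor who enlarges her invitations remains a distributor.
- (C2) A bidder who is non-trading when she invites all her neighbors is non-trading under every report.
- (C3) An unmarked bidder who enlarges her invitations leaves $(T_c,T_n)$ unchanged.

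**Definition 3 (Resale Diffusion Monotonicity).** If $i$ is a distributor under both $r_i'$ and $r_i''$, where $r_i'\subseteq r_i''$, then $u_i(v_i,r_i')\le u_i(v_i,r_i'')$. We take these to be her actual utilities, with the whole round run on each report under the pool rule in use.

**Definition 4 (Revenue Consistency).** Suppose a bidder has positive utility in $\tilde{\mathcal M}$ both when truthful and under some misreport. If the revenue is below a target $Rev(b)$ when she is truthful, it is also below that target under the misreport.

These conditions do not suffice.

**Theorem 1.** *For every IR single-item mechanism $\tilde{\mathcal M}$ and every $\tau>0$, the following components satisfy Definitions 2 and 3.*

- *$T_c$ is the set of the seller's neighbors, and $T_n=\emptyset$.*
- *$Pr(b)=2|b|$ and $Rev(b)=2|b|+1$.*
- *While a fixed item $a$ is unsold, the lowest-indexed distributor who bids at least $\tau$ for it, if any, has reserve bundle $\{a\}$. All other reserve and resale bundles are empty.*

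*With these components and the critical rule, DCAF is not IC. If $\tau<2$, it is not IR either.*

*Proof.* The CDP does not depend on the report of any current bidder, so (C1)–(C3) hold. No resale succeeds. A distributor's invitations therefore affect neither the marked sets, nor her bundles, nor her utility, and Definition 3 holds. Now let $M=\{a\}$.

**Case 1: $\tau<2$.** A sole bidder with value $\tau$ has utility $\tau-2<0$ when truthful, and utility $0$ when she bids $0$.

**Case 2: $\tau>2$.** A sole bidder with value $x\in(2,\tau)$ has utility $0$ when truthful, and utility $x-2>0$ when she bids $\tau$.

**Case 3: $\tau=2$.** Take the edges $s$–1, $s$–2, 1–3, 1–4, 2–4 and 3–4. Bidders $1,2,3,4$ have values $0,0,3,3$. The first distributors are 1 and 2, and neither buys.

Under truthful reports, each of 3 and 4 is reachable without 1 and also without 2. Both survive to the second round, where 3 buys the item. Bidder 4 has utility $0$.

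If 4 does not invite 3, then 1 becomes critical for 3, who is removed in the first round. Bidder 4 buys the item in the second round and has utility $1$. ∎

IC, IR and revenue consistent mechanisms exist: examples are the mechanism that never trades and IDM (Section 5.2). **Hence the Claim is false.** Case 3 shows that the framework fails even when the BDP is an ordinary posted price.

We add two conditions on the BDP.

**Definition 5.** A BDP is *blind* if, for fixed marked sets, its output does not depend on the reports of unmarked bidders. It is *bid truthful* if every distributor satisfies
$$u_i(v_i,r_i')\ge\max\{0,\;u_i(v_i',r_i')\}\quad\text{for all }v_i'.$$

The first lemma handles a single local auction.

**Lemma 1.** *Let $\tilde{\mathcal M}$ be IC, IR and revenue consistent. It remains IC and IR if its outcome is cancelled whenever its revenue is below a fixed target $Rev(b)$.*

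*Proof.* Cancellation gives utility $0$, so IR is preserved. A profitable misreport must therefore meet the target and give utility $u'>0$. By IC, the truthful report gives utility $u\ge u'>0$ before cancellation. By revenue consistency it also meets the target. So the truthful bidder keeps $u\ge u'$, a contradiction. ∎

The second lemma says that a bidder cannot choose her local auction.

**Lemma 2.** *Fix the marked sets and vary only the report of an unmarked bidder $j$.*

1. *Under either rule, if $j\in A_i$ for one report, then $j\in A_i$ for every report, with the same pool $U_i$.*
2. *Under the reachability rule, if $j$ lies in no market, then no pool or market depends on her report.*

*Proof.* A graph search reads the invitations of $j$ only after it reaches $j$. Under the reachability rule, the markets come from successive searches. These run identically until one of them reaches $j$, or to the end if none does. This gives both statements for that rule.

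Under the critical rule, $j\in A_i$ means that the search from $s$ reaches $j$, while the search from $s$ avoiding $i$ does not. Neither fact depends on her report. The second search determines $U_i$ and never reads her report. ∎

**Theorem 2.** *Let $\tilde{\mathcal M}$ be IC, IR and revenue consistent, let the CDP satisfy (C1) and (C3), and let the BDP be blind. Run DCAF with the reachability rule, or run just one round with the critical rule. The resulting mechanism is WBB. It is IC and IR if and only if the BDP is resale diffusion monotone and bid truthful.*

*Proof.* **WBB.** A distributor and her market together pay either $Pr(b_i^\circ)\ge0$ or, after a successful resale, $\tilde R-Rev(b_i^*)+Pr(b_i^*)\ge0$. Nobody else makes or receives a payment.

**Necessity.** Both conditions are instances of IC and IR, applied to a bidder whose true type is $(v_i,r_i')$ or $(v_i,r_i'')$. From now on, assume both.

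**IR.** Bid truthfulness covers distributors, and IR of $\tilde{\mathcal M}$ covers their markets. Everyone else has utility $0$.

**IC.** We use induction on $|N|$. Suppose that $j$ profits by reporting $(v_j',r_j')$. By IR this report gives her positive utility, so it does not put her in $T_n$ in the first round.

**Case 1: the misreport makes $j$ a distributor.** The CDP ignores bids and satisfies (C1), so she is also a distributor under $(v_j,r_j')$ and $(v_j,r_j)$. The two conditions give
$$u_j(v_j',r_j')\le u_j(v_j,r_j')\le u_j(v_j,r_j).$$

**Case 2: the misreport leaves $j$ unmarked.** By (C3), the truthful report gives the same marked sets. It thus gives the same prices and targets and, by blindness, the same bundles.

If $j$ lies in a market, Lemma 2(1) puts her in the same local auction under both reports. She gains nothing by Lemma 1, or trivially if the resale bundle is empty.

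If $j$ lies in no market, her gain must come from a later round, so the reachability rule is in use. She is unqualified in every local network, so by Lemma 2(2) the first round has the same outcome under both reports. She then faces the same instance with fewer bidders, where she gains nothing by induction.

Both cases contradict the assumed profit. ∎

The WBB argument uses none of the incentive conditions and applies to any number of rounds under either rule. That part of the Claim is therefore true as stated.

## 5 Dealer Retail Mechanism

Theorem 2 leaves two inequalities to check for distributors. We now prove them for a concrete family of mechanisms. Throughout this section, $Pr(\emptyset)=0$.

### 5.1 Revised Greedy BDP

The greedy BDP of [9] serves distributors in a fixed order. Among the unassigned items, $b_i^\circ$ maximizes $v_i'(b)-Pr(b)$, and $b_i^*$ maximizes $\max\{v_i'(b),Rev(b)\}-Pr(b)$. This can force a distributor to resell a bundle that she would rather buy. We attempt resale only when she weakly prefers the commission.

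> **Revised Greedy BDP.** Take the distributors in index order. For each $i$, let $P$ be the set of items not yet assigned.
>
> 1. Choose $b_i^\circ\subseteq P$ maximizing $v_i'(b)-Pr(b)$.
> 2. Choose $c\subseteq P$ maximizing $Rev(b)-Pr(b)$, and let $g\ge0$ be the maximum.
> 3. Set $b_i^*=c$ if $g\ge v_i'(b_i^\circ)-Pr(b_i^\circ)$, and $b_i^*=\emptyset$ otherwise.
>
> Ties follow a fixed order that puts larger bundles first.

Call a CDP *stable* if no bidder outside $T_n$ can change its output by enlarging her invitations. Stability implies (C1) and (C3). Call $\tilde{\mathcal M}$ *revenue monotone* if enlarging the seller's neighbor set never lowers its revenue.

**Proposition 1.** *Suppose that the CDP is stable, and that $\tilde{\mathcal M}$ is revenue monotone or $Rev=Pr$. Under the reachability rule, the revised greedy BDP is blind, bid truthful and resale diffusion monotone.*

*Proof.* The BDP reads only $Pr$, $Rev$ and the distributors' bids, so it is blind.

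Let a distributor $i$ change her bid or enlarge her invitations. The marked sets stay the same. So do $P$, $c$, $g$ and $U_i$, which are then computed without her report. Put
$$K=\max_{b\subseteq P}\bigl(v_i(b)-Pr(b)\bigr)\ge0.$$
Let $G(r_i')=g$ if a resale of $c$ would succeed with invitations $r_i'$, and let $G(r_i')=0$ otherwise.

Every bid gives her either a purchase with utility at most $K$ or the commission $G(r_i')$. By step 3, the truthful bid gives exactly $\max\{K,G(r_i')\}$. This proves bid truthfulness. Finally, $G$ is nondecreasing if $\tilde{\mathcal M}$ is revenue monotone, and it is zero if $Rev=Pr$. This proves resale diffusion monotonicity. ∎

### 5.2 IDM DRP

Let $V_{-i}$ be the highest qualified bid after bidder $i$ is deleted, or $0$ if there is none.

> **IDM [8].** Choose a highest qualified bidder, breaking ties by index. List the bidders critical for her in path order as $d_1,\dots,d_k$, ending with herself. The winner $d_w$ is the first $d_t$ such that $t=k$ or $v'_{d_t}=V_{-d_{t+1}}$. She pays $V_{-d_w}$. Each $d_t$ with $t<w$ pays $V_{-d_t}-V_{-d_{t+1}}$, and all others pay nothing.

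IDM is IC and IR [8].

**Proposition 2.** *IDM is revenue monotone and revenue consistent.*

*Proof.* With no qualified bidder the revenue is $0$. Otherwise the payments telescope, and
$$\tilde R=V_{-d_1}=\min_{i\in N}V_{-i}.$$
For the second equality, deleting $d_1$ also cuts off every other $d_t$, while deleting a bidder outside the list leaves the highest bid. Each $V_{-i}$ is nonnegative and nondecreasing in the seller's neighbor set, so IDM is revenue monotone.

A truthful bidder $j$ with positive utility is one of the $d_t$. Deleting $d_1$ deletes or disqualifies her, so $V_{-d_1}$ does not depend on her report. Under any misreport, the minimum above is thus at most the truthful revenue. This gives revenue consistency. ∎

**Example 1 (blindness cannot be omitted).** Use IDM with the CDP and prices of Theorem 1. Give the first distributor the resale bundle $\{a\}$ if $a$ is unsold and someone in her market bids at least 5 for it. Leave all other bundles empty. Her utility is $0$ or $1$ and is independent of her bid. By Proposition 2, it is nondecreasing in her invitations. So this BDP is bid truthful and resale diffusion monotone.

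Now take the edges $s$–1, 1–2 and 1–3, with values $0,4,3$. Bidder 2 has utility $0$ when truthful. By bidding 5, she buys $a$ at price 3 and has utility $1$.

### 5.3 Revised Dealer Retail Mechanism

We use the graph exploration CDP of [9], classifying each bidder once. The first layer consists of the seller's neighbors. Each layer is ranked by decreasing number of reported neighbors, with ties broken by index. Its top half, rounded up, joins $T_c$, and the rest joins $T_n$. The next layer consists of the unclassified bidders invited by $T_n$. The process ends at an empty layer.

This CDP is stable. It never reads an unmarked bidder's report. It uses a distributor's invitations only to rank her, and moving her up does not change the top half of her layer.

DRM combines this CDP with the original greedy BDP, the critical rule and IDM. It takes $Rev(b)$ and $Pr(b)$ to be the highest and second-highest bids for $b$ in $T_n$, with missing bids counted as $0$. Theorem 2 of [9] asserts that DRM is IC.

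**Example 2 (DRM is not IC).** Take one item $a$ and the tree with edges $s$–1, $s$–2, $s$–3, $s$–4, 1–5, 1–6, 1–7 and 2–8. Bidders $1,\dots,8$ have values
$$5,\ 0,\ 1,\ 2,\ 6,\ 6,\ 0,\ 0.$$
Then $T_c=\{1,2\}$, $T_n=\{3,4\}$, $Pr(\{a\})=1$ and $Rev(\{a\})=2$. Bidder 1, served first, has $b_1^*=b_1^\circ=\{a\}$. When she is truthful, IDM raises 6 and she earns the commission 1. If she hides 5 and 6, the marked sets stay the same and the resale fails. She then buys $a$ at price 1 and has utility 4.

The *revised DRM* is DCAF with the graph exploration CDP, the revised greedy BDP and the reachability rule.

**Theorem 3.** *Let $\tilde{\mathcal M}$ be IC, IR and revenue consistent. If $\tilde{\mathcal M}$ is revenue monotone or $Rev=Pr$, then the revised DRM is IC, IR and WBB, for all networks and all monotone valuations. In particular, this holds with IDM and the prices of DRM. That instance also pays a non-winner a positive amount on some profile, the property called EPI4NW in [9].*

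*Proof.* The CDP is stable, so Proposition 1 and Theorem 2 give the first assertion. Proposition 2 gives the second. For the last, change the value of bidder 1 in Example 2 to $0$. She resells $a$, receives no item and is paid 1. ∎

Table 1 shows that each change in Theorem 2 is needed even when the other two are made.

| IC fails in | Blind | Bid truthful | Reachability rule or one round |
|---|---|---|---|
| Theorem 1, Cases 1 and 2 | yes | **no** | yes |
| Theorem 1, Case 3 | yes | yes | **no** |
| Example 1 | **no** | yes | yes |

*Table 1: With IDM, every row satisfies all hypotheses of the Claim.*

## 6 Conclusion

The main theorem of [9] is correct about budget balance, but its hypotheses imply neither IC nor IR. Both follow once the bundle division is also blind and bid truthful, and the framework uses the reachability rule or stops after one round. The proof rests on two facts: a revenue target preserves the incentives of a revenue consistent auction, and a bidder cannot affect a graph search before it reaches her. With IDM, the revised dealer retail mechanism has all four properties claimed for DRM. We make no claim about welfare, revenue beyond WBB, or computational efficiency.
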